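\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\Hol}{\mathrm{Holant}}
\newcommand{\PlHol}{\textup{Pl-Holant}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\begin{document}

\title{The complexity of counting solutions to symmetric read-twice Satisfiability Problems modulo odd $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Valiant found a planar satisfiability problem, with each variable read twice, whose solutions are hard to count modulo 2 but easy to count modulo 7. The dichotomies for Generalised Satisfiability Problems modulo $k$ do not cover such problems.

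We give a dichotomy theorem for the read-twice (Holant) problem defined by any finite set of symmetric Boolean constraints with integer weights, modulo any odd $k$, both for planar and for general instances. It also holds for weights in any finite field of odd characteristic. The problem can be solved in polynomial time if, modulo each prime factor $p$ of $k$, the constraints fall into one of seven explicit classes (five for general instances). It is \#$_p$P-hard for every $p\mid k$ at which they do not. It follows that a planar problem of this kind either can be solved exactly in polynomial time or is hard modulo all but finitely many primes. Valiant's problem is easy modulo $3^a7^b$ and hard modulo every other integer.
\end{abstract}

\section{Introduction}

A counting problem can become easier when the answer is wanted only modulo some integer. A striking example is due to Valiant \cite{Val06}. Take planar monotone 3CNF formulae in which each variable occurs exactly twice. Counting their satisfying assignments modulo 2 is $\oplus$P-complete, but counting them modulo 7 takes polynomial time. Valiant called such algorithms \emph{accidental}. Cai and Lu \cite{CaiLu} showed that his construction is particular to characteristic 7, which leaves open whether other moduli admit other algorithms.

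Prompted by this example, Faben \cite{Fab} asked which Generalised Satisfiability Problems become easy modulo $k$. For odd $k$ he found only the affine problems, which can already be counted exactly \cite{CreHer}. Guo, Huang, Lu and Xia \cite{GHLX} extended the classification to weighted constraints. Neither theorem reaches Valiant's example, which depends on planarity and on each variable being read twice.

Weighted read-twice problems are known as Holant problems. Over the complex numbers, those with symmetric Boolean constraints were classified by Cai, Guo and Williams \cite{CGW}, and their planar versions by Cai, Fu, Guo and Williams \cite{CFGW}. Symmetry has since been dispensed with for planar constraint satisfaction \cite{CaiFu} and for Holant problems on general graphs \cite{LMW}. These results concern exact counting, and their hardness proofs use polynomial interpolation, which is unavailable in a fixed finite field. Guo, Lu and Valiant \cite{GLV} classified symmetric Holant problems modulo 2 on general graphs. We know of no corresponding published classification for any odd modulus.

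This leads to the question of which symmetric read-twice problems have accidental algorithms. We answer it for every odd modulus, in the plane and in general (theorem \ref{Main}). The easy cases are exactly those in which the constraints, reduced modulo $p$, satisfy the equations of one of the tractable classes of \cite{CGW,CFGW}. All other cases are \#$_p$P-hard. We do not classify even moduli or asymmetric constraints.

The algorithms are adapted from known ones, and the new work is the hardness proof. It uses no interpolation and no earlier dichotomy. We first show that a certain $3\times3$ matrix of full rank always gives hardness. Constraints of smaller rank determine pairs of points on a projective line, and we classify these by the relative positions of the pairs. Several devices have precedents. Theorem \ref{RankThree} is a modular analogue of the theorem on nonsingular redundant matrices in \cite{CGW}, and induction on self-loops is used in \cite{HuangLu,CGW}. Lemma \ref{Reduction} plays the part of the planar pairings of \cite{GuoWil}. The use of finite order in place of interpolation, and the passage from primes to prime powers, follow \cite{GHLX}.

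\section{The problems Holant$_k$}

As in \cite{Fab}, \#$_k$P is the class of functions which count, modulo $k$, the accepting paths of a polynomial time non-deterministic Turing Machine. Hardness is with respect to polynomial time Turing reductions. Throughout, $p$ is an odd prime, $K$ is the algebraic closure of $\mathbb F_p$, and $i\in K$ satisfies $i^2=-1$. Any finite subset of $K$ lies in a finite field. In particular, the inverse of an invertible matrix over $K$ is one of its positive powers.

A \textbf{signature} of arity $n\ge1$ is a function on $\{0,1\}^n$, which we also regard as a tensor with $n$ legs. A symmetric signature is written $[f_0,\ldots,f_n]$, where $f_j$ is its value on inputs of weight $j$. Binary signatures are also read as matrices. We put
\[e_0=[1,0],\quad e_1=[0,1],\quad \EQ_n=e_0^{\otimes n}+e_1^{\otimes n},\quad E_n=[0,1,0,\ldots,0].\]
So $E_n$ is the exactly-one constraint and $E_2$ is disequality. A symmetric signature is \textbf{degenerate} if it is of the form $u^{\otimes n}$. A signature \textbf{has parity} if it vanishes on all inputs of even weight or on all inputs of odd weight.

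\begin{defn}
A \textbf{grid} over $\F$ is a multigraph, with loops allowed, in which each vertex carries a signature from $\F$ whose arguments are the incident edges. In a plane grid the arguments are taken in anticlockwise order. The value of the grid is the sum, over all 0-1 assignments to the edges, of the product of the signatures. $\Hol(\F)$ is the problem of computing this value, and $\PlHol(\F)$ is its restriction to plane grids. For integer signatures, a subscript $k$ means that the value is wanted modulo $k$.
\end{defn}

A signature is \textbf{affine} if it equals $c\,i^{q(x)}$ on an affine subspace of $\mathbb F_2^n$ and is zero elsewhere, where $q$ is an integer quadratic polynomial with even cross terms. We recall some standard facts \cite{CLX}, \cite[section 2.5]{CaiFu}. Affine signatures are closed under products and under summing out variables. Up to scalars, the non-zero unary ones form a set $O$ of three \textbf{opposite pairs},
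\[\{e_0,e_1\},\qquad \{[1,1],[1,-1]\},\qquad \{[1,i],[1,-i]\}.\]
The invertible binary ones are the 24 projective maps which permute these pairs. If $\{u,v\}$ is an opposite pair and $\alpha\beta\ne0$, then $\alpha u^{\otimes n}+\beta v^{\otimes n}$ is affine exactly when $\alpha^4=\beta^4$. Every non-degenerate symmetric affine signature is of this form.

\begin{defn}\label{Tame}
A finite set $\F$ of symmetric signatures over $K$ is \textbf{tame} if there is an invertible $2\times2$ matrix $T$ over $K$ such that the signatures $T^{\otimes n}f$, for $f\in\F\cup\{\EQ_2\}$, all lie in the same one of these classes:
\begin{enumerate}
\item degenerate signatures and binary signatures;
\item degenerate signatures and those of the forms $[a,0,\ldots,0,b]$ and $[0,b,0]$;
\item affine signatures;
\item degenerate signatures and those of the form $[a,b,0,\ldots,0]$;
\item signatures with $f_j=0$ for all $j\ge n/2$, and binary signatures $[a,b,0]$.
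\end{enumerate}
It is \textbf{planar tame} if this holds with two further classes allowed:
\begin{enumerate}\setcounter{enumi}{5}
\item multiples of $[a^m,0,a^{m-1}b,0,\ldots,0,b^m]$, where $m\ge0$, with an optional extra zero at each end;
\item for a fixed $d\ge5$, multiples of $E_n$, $e_0^{\otimes n}$ and $e_1^{\otimes n}$, and signatures $[a,0,\ldots,0,b]$ of arity divisible by $d$.
\end{enumerate}
\end{defn}

To see why $\EQ_2$ is included, call an invertible symmetric binary signature $Q$ a \textbf{form}. A $Q$-edge joins two legs by the pairing $\langle u,v\rangle=u^\tr Q^{-1}v$, so ordinary edges are $\EQ_2$-edges. Changing basis in all the signatures and in $Q$ does not alter the value of a grid.

We call coordinates \textbf{orthonormal} if the form in use is $\EQ_2$, and \textbf{isotropic} if it is $E_2$. Every form admits both kinds. A loop replaces $f_j$ by $f_j+f_{j+2}$ in the first case and by $2f_{j+1}$ in the second. In isotropic coordinates the two ends of an edge take opposite values, so attaching $e_0$ to a leg fixes that argument to 1. A vector $u$ is isotropic if $\langle u,u\rangle=0$.

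\begin{lem}\label{Algorithms}
If $\F$ is tame (planar tame), then $\Hol(\F)$ ($\PlHol(\F)$) is in FP. If $\F$ is a set of integer signatures whose reduction modulo $p$ is tame (planar tame), the same holds modulo $p^r$ for each fixed $r$.
\end{lem}
\begin{proof}
In classes 4 and 5 a triangular change of basis preserves the class and makes the form a multiple of $E_2$. In class 7 it is one already.

Consider first grids over a number field, with signatures and form in one class, together with a bounded number $c$ of pins $e_0,e_1$. Split the degenerate signatures into unary ones. In class 1 only paths and cycles remain. In class 2 each component has at most two assignments of non-zero weight. Class 3 is solved in \cite{CLX}.

In classes 4 and 5 every edge gives a 1 to exactly one of its ends. In class 4 a component with two or more cycles therefore has value zero, and the other components are easy. In class 5 the value is zero if more than $c$ vertices other than the pins have arity different from 2. Otherwise we multiply out the paths and cycles and use exhaustive search.

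The signatures of class 6 are realised by planar matchgates \cite[section 7]{CaiGor}, so Kasteleyn's algorithm \cite{Kas} applies. Plane grids in class 7 form the additional tractable case in the main theorem of \cite{CFGW}. Both of these classes contain the pins.

Now let $\mathbb F_q$ contain $i$ and all the entries and parameters involved. Let $R$ be the localisation of $\mathbb Z[e^{2\pi \sqrt{-1}/(q-1)}]$ at a prime above $p$, so that $R/pR=\mathbb F_q$. Lift $T$ to $R$ and change basis. Each signature, and the matrix on the edges, then has the form $g+ph$, where $g$ has the required shape over $R$. Expand the value of the grid. Modulo $p^r$ only the terms with fewer than $r$ factors $ph$ survive. There are polynomially many of these, and each $h$ is a linear combination of products of pins. For signatures over $K$, take arbitrary lifts and $r=1$.
\end{proof}

\section{Preliminaries}

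A \textbf{gadget} is a grid drawn in a disc with some legs left dangling at the boundary. It defines a signature on those legs.

\begin{defn}
A \textbf{clone} is a set $\C$ of signatures over $K$, not necessarily symmetric, which contains a form and is closed under scalar multiples. For each form $Q\in\C$ it must also be closed under gadgets with $Q$-edges, and under the following rule.
\begin{itemize}
\item[(U)] If $u^{\otimes m}\in\C$, and some symmetric $h\in\C$ of arity at least 3 becomes an invertible binary signature when $u$ is attached to all but two legs, then $u\in\C$.
\end{itemize}
The clone generated by $\F$ is the least clone containing $\F\cup\{\EQ_2\}$. A clone is \textbf{hard} if some finite subset of it, with one of its forms on the edges, has a \#$_p$P-hard planar Holant problem.
\end{defn}

Within a clone we may change basis and change form freely. If $M\in\C$ is binary and $Q\in\C$ is a form, we may apply the \textbf{operator} $MQ^{-1}$ to any leg. We ignore non-zero scalar factors.

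\begin{lem}\label{Reduction}
If the clone generated by $\F$ is hard, then the planar Holant problem of some finite subset of $\F$ is \#$_p$P-hard.
\end{lem}
\begin{proof}
Gadgets can be substituted for vertices, and $Q^{-1}$ is a power of $Q$, so only rule (U) needs an argument. Let $B$ be the binary signature in that rule. A path of copies of $B$, of a suitable length at least $m$, is equivalent to a plain edge. Given a plane grid which uses $u$, insert such a path into every edge.

As $h$ is symmetric, each new copy of $u$ can be drawn on either side of its path. Working inwards from the leaves of a spanning tree of the dual graph, we make the number of copies of $u$ divisible by $m$ in every face but one. If the total is divisible by $m$, we can now collect them, without crossings, into copies of $u^{\otimes m}$.

Otherwise let $c$ be the residue of the total. For each $c$, fix in advance a plane grid of non-zero value with residue $c$, if one exists. If none exists, the answer is 0. If one does, we first add $m-1$ disjoint copies of it.
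\end{proof}

A signature of arity 4 which is symmetric in its first two arguments, and in its last two, is described by a $3\times3$ matrix indexed by the weights of the two pairs. We call the signature \textbf{nonsingular} if that matrix is nonsingular. The aim of this section is the following result.

\begin{thm}\label{RankThree}
A clone which contains a nonsingular signature is hard.
\end{thm}

We start from the problem \#$_p$SAT(OR$_2$) of counting independent sets modulo $p$, which is \#$_p$P-complete \cite[theorem 3.1]{Fab}.

\begin{lem}\label{OneZero}
A clone which contains every $\EQ_n$, and a binary signature with exactly one zero entry, is hard.
\end{lem}
\begin{proof}
With all equalities present, a gadget is a planar formula whose variables may occur any number of times. So matrices can be multiplied entrywise, as well as multiplied, transposed and inverted. Up to transposition, an entrywise power of the given matrix is one of $N_0=\mat0111$, $N_1=\mat1101$ and $N=\mat1110$. Now $N_1^{-1}N_1^\tr$ has the zero pattern of $N_0$, and $N_0^{-1}$ has that of $N$. So $N$, which is OR$_2$, is in the clone.

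The entrywise product of $N$ and $N^{-1}$ is $E_2$, and $N^{-3}[1,1]=[1,-1]$. We therefore have negation, and the clause
\[x\vee y\vee z=\sum_w(-1)^wN(w,x)N(w,y)N(w,z).\]
The formula $(x\vee z)(y\vee z)(\bar x\vee\bar y\vee\bar z)$ is a planar NAND gate. Four NAND gates make a planar XOR gate and three XOR gates make a crossover \cite{McC}, with all auxiliary variables determined. So we can remove the crossings from any instance of \#$_p$SAT(OR$_2$).
\end{proof}

We will usually obtain the equalities by encoding one variable on two legs. Call coordinates \textbf{readable} if they are orthonormal and $\EQ_4\in\C$, or if they are isotropic and $\C$ contains
\[\Pi=e_0\otimes e_0\otimes e_1\otimes e_1+e_1\otimes e_1\otimes e_0\otimes e_0.\]
Put $d_x=e_x\otimes e_x$ in the first case and $d_x=e_x\otimes e_{1-x}$ in the second. Let $\D$ be the set of functions $g$ for which $\sum_x g(x)\,d_{x_1}\otimes\cdots\otimes d_{x_n}\in\C$.

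Joining $d_x$ to $d_y$ by two parallel edges gives 1 if $x=y$ and 0 otherwise. So $\D$ is closed under gadgets with ordinary edges, and \emph{$\C$ is hard if the clone generated by $\D$ is hard}. In the isotropic case a rotation of $\Pi$ shows that $E_2\in\D$, so in both cases $\EQ_2\in\D$. Joining copies of $\sum_xd_x\otimes d_x$ by single edges, and using the form itself for $n=1$, shows that $\D$ contains every $\EQ_n$.

Readable coordinates allow two further operations. We can \textbf{read} an edge on the outer face, by splicing two adjacent legs of $\sum_xd_x\otimes d_x$ into it. This makes its value an argument of a function in $\D$. We can also \textbf{bundle} adjacent parallel edges, forcing them to agree, by placing $\EQ_4$ or $\Pi$ across them.

Write $H=\mat111{-1}$. Changing basis by $H$ preserves $\EQ_2$. It exchanges $\EQ_1$ with $e_0$, and $\EQ_3$ with $[1,0,1,0]$.

\begin{lem}\label{ExactOne}
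Suppose that $E_3\in\C$ in orthonormal coordinates.
\begin{itemize}
\item[(i)] $\C$ contains $e_0$, $e_1$, $E_2$, and $[1,0,t]$ for all $t\in\mathbb F_p$.
\item[(ii)] If $\C$ contains $ae_0^{\otimes n}+be_1^{\otimes n}$ with $ab\ne0$ and $n\ne2$, then $\C$ is hard.
\end{itemize}
\end{lem}
\begin{proof}
A loop on $E_3$ gives $e_1$, and attaching this to $E_3$ gives $e_0^{\otimes2}$. Rule (U) gives $e_0$, and hence $E_2$. Two copies of $E_3$ joined by two edges, one carrying $[1,0,t]$, give $[1+t,0,1]$. This proves (i).

In (ii), if $n$ is even then loops give $[a,0,0,0,b]$ and $[a,0,b]$, and so $\EQ_4\in\C$. Join two copies of $E_3$ by three edges and read the outer two. This puts $[1,1,0]$ in $\D$, and lemma \ref{OneZero} applies.

If $n$ is odd, loops give $[1,w]$ with $w\ne0$. Attaching it or its reversal to $E_3$, and multiplying by $E_2$, gives $U=\mat1w01$ and $L=\mat10{1/w}1$. Since $UL^{-1}U=\mat0w{-1/w}0$, part (i) shows that $[1,0,w^2]\in\C$. Rescale the basis so that this form becomes $\EQ_2$. This preserves $E_3$, so we may assume that $w=1$.

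A triangle of copies of $E_3$ gives $[0,1,0,1]$, and hence $[1,0,1,0]$. After changing basis by $H$ we therefore have all equalities. We also have $HU^2H=\mat4{-2}20$, so lemma \ref{OneZero} applies.
\end{proof}

\begin{proof}[Proof of theorem \ref{RankThree}]
In orthonormal coordinates, the $4\times4$ matrix of a nonsingular signature kills the antisymmetric tensors and is invertible on the symmetric ones. Some power of it is therefore the projection $P=\frac12(\mathrm{identity}+\mathrm{swap})$.

Pass to isotropic coordinates. Write $(a,b,c)$ for the signature with value $a$ on 0011 and 1100, $b$ on 0110 and 1001, $c$ on 0101 and 1010, and zero elsewhere. Then $2P=(2,1,1)$. Rotation exchanges $a$ and $b$. Composition in series multiplies the triples $(a,c+b,c-b)$ coordinatewise.

Let $S=\{s\in\mathbb F_p:(2,s,s)\in\C\}$. This set contains 1 and is closed under products. If $0\ne s\in S$ then $1/s\in S$, so $(1,2s,1)\in\C$, and composing with $P$ gives $2s+1\in S$. Iterating from 1 we reach $2^{p-1}-1=0$. So $\Pi=(1,0,0)\in\C$, and the map $s\mapsto2s+1$ permutes $S$.

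If $S=\{0,1\}$ then $p=3$. Otherwise the elements of $S$ sum to zero, and summing their images gives $|S|\equiv0\pmod p$, so $S=\mathbb F_p$. In both cases $-2\in S$. Thus $(t,1,1)\in\C$ for $t=2$ and for $t=-1$.

Now $(t,1,1)=E_2\otimes E_2+t\Pi$. Arrange $n$ such signatures in a ring, joining leg 4 of each to leg 1 of the next. Pair leg 3 of each with leg 2 of the next, and force the two to differ by joining them to $\sum_xd_x\otimes d_x$. Either every vertex then uses the term $E_2\otimes E_2$, or every vertex uses $\Pi$. So $\D$ contains the function $1+t_1\cdots t_n\EQ_n$. In particular it contains $1-4\EQ_3$ and $1+16\EQ_4$.

In the clone generated by $\D$, change basis by $H$ and exchange the basis vectors. These two functions become $E_3$ and $[2,0,2,0,3]$. The second is nonsingular, so this clone also contains $P$. Join two copies of $P$ in series with $[1,0,-1]$ on one of the two edges. The result is $[1,0,0,0,-1]$, and lemma \ref{ExactOne} completes the proof.
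\end{proof}

\section{Signatures of rank two}

From now until theorem \ref{Main}, $\C$ is a clone which is \emph{not} hard.

The \textbf{rank} of a symmetric signature $f$ is the dimension of the span of the vectors $v_j=(f_j,f_{j+1},f_{j+2})^\tr$, for $0\le j\le n-2$. It does not depend on the basis. If the rank is at most 2 then $f$ is annihilated by a quadratic form, and we can factorise this form. So a non-degenerate $f$ with arity $n\ge3$ and rank at most 2 is of one of two types.
\begin{itemize}
\item \textbf{Equality type}: $f=u^{\otimes n}+v^{\otimes n}$ with $u,v$ independent. The pair of projective points $\{u,v\}$ is determined by $f$. If $f\in\C$ we call it an \textbf{axis} of $\C$. An axis is \textbf{regular} if some form in $\C$ is diagonal in the basis $u,v$.
\item \textbf{Matching type}: $f=[a,1,0,\ldots,0]$ in some basis. The \textbf{point} $e_0$ is determined by $f$, and the shape does not depend on the choice of $e_1$. We call $f$ \textbf{regular} if its point is non-isotropic for some form in $\C$.
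\end{itemize}
Invertible operators of $\C$ permute its axes.

\begin{lem}\label{Axis}
Let $A$ be an axis.
\begin{itemize}
\item[(i)] Either $A$ is regular, or both its points are isotropic for every form in $\C$.
\item[(ii)] Orthonormal or isotropic coordinates with basis on $A$ are readable.
\item[(iii)] If $A=\{u,v\}$ is regular and $u+v\in\C$, then $u^{\otimes n}+v^{\otimes n}\in\C$ for all $n$.
\end{itemize}
\end{lem}
\begin{proof}
Take a basis on $A$. Let $f\in\C$ have axis $A$ and arity $n$, and let the edges carry $N=Q^{-1}=[a,b,c]$.

For (i), suppose that $a\ne0$. If $c=0$, a loop gives $e_0^{\otimes(n-2)}$. Attaching this to $f$ gives a diagonal form, since $Ne_0$ has no zero entry. If $c\ne0$, loops preserve the shape of $f$, which settles the case of even $n$. For odd $n$ they give a ternary $f'$ and a unary $w$ with no zero entry. Attach $w$ to $f'$. This gives a diagonal form unless $Nw$ has a zero. In that event $b\ne0$, attaching $w$ twice gives some $e_j$, and we attach $e_j$ to $f'$ instead.

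For (ii), join two copies of $f$ by $n-2$ edges. In isotropic coordinates this gives $\Pi$. In orthonormal coordinates it gives some $[1,0,0,0,t]$ with $t\ne0$, and a loop gives $[1,0,t]$, whose inverse removes the weight.

For (iii), attach $u+v$ to half the legs of $\EQ_{2n}$ in orthonormal coordinates.
\end{proof}

\begin{lem}\label{Matching}
If $\C$ contains a regular signature of matching type, then $E_3\in\C$ in some orthonormal coordinates. If $\C$ has a regular axis, then all its signatures of matching type are regular.
\end{lem}
\begin{proof}
A regular signature is $[a,1,0,\ldots,0]$ in suitable orthonormal coordinates. Loops preserve this shape, so we may take its arity to be 3 or 4. For arity 4, a loop gives $[a,1,0]$, and joining the inverse of this to two legs gives $e_0^{\otimes2}$. For arity 3, a loop gives $[a,1]$, and attaching this gives $[a^2+1,a,0]$. Either this is $e_0^{\otimes 2}$, or joining its inverse to two legs gives $e_0$.

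By rule (U), $\C$ thus contains $e_0$, $g=[a,1,0,0]$ and $B=[a,1,0]$. Attaching $B^{-2}e_0=[1,-a]$ to $g$ gives $E_2$. Applying $E_2B^{-1}=\mat1{-a}01$ to one leg of $g$ gives $E_3$.

For the second statement take orthonormal coordinates on the axis. If the point $w$ of the signature is isotropic, then $w=[1,\pm i]$ and a loop gives $w^{\otimes(n-2)}$. Rule (U), applied with $\EQ_4$, gives $w$ and the form $[1,0,-1]$. For this form $w$ is not isotropic.
\end{proof}

Two pairs of points are \textbf{harmonic} if their cross ratio is $-1$. The pairs harmonic to $\{e_0,e_1\}$ are those of the form $\{[1,\pm x]\}$. Two of these, with parameters $x$ and $y$, are equal or harmonic exactly when $x^4=y^4$.

\begin{lem}\label{Harmonic}
Suppose that $\C$ has at least two axes and that any two are harmonic. Take a basis in which $\{e_0,e_1\}$ is a regular axis and $\{[1,\pm1]\}$ is an axis. Then all forms, degenerate signatures and signatures of equality type in $\C$ are affine.
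\end{lem}
\begin{proof}
Such a basis exists, since at most one axis fails to be regular. Every axis is an opposite pair of $O$. An invertible operator sends two opposite pairs to opposite pairs, and so is affine.

Let $Q=[1,0,\kappa]\in\C$ be a form. By lemma \ref{Axis}(i) there is a form $Q'$ for which taking orthogonal complements preserves $\{[1,\pm1]\}$. The operator $QQ'^{-1}$ sends this axis to its $Q$-orthogonal complement $\{[1,\pm\kappa]\}$. Hence $\kappa^4=1$. So $Q$ is affine, and therefore so is every invertible binary signature in $\C$.

Suppose next that $u^{\otimes m}\in\C$, where $u\neq0$ is not a point of $O$. Attaching $u$ by $Q$-edges to all but two legs of a signature of equality type gives a form diagonal on its axis. So $u\in\C$ by rule (U), and all axes are regular. Write $u=a[1,1]+b[1,-1]$, where $ab\ne0$ and $a^4\ne b^4$. Lemma \ref{Axis}(iii) gives the form $B=[a^2+b^2,a^2-b^2,a^2+b^2]$. It is affine and has no zero entry, so $B_{00}B_{11}=-B_{01}B_{10}$.

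Now rescale $e_0$ and $e_1$ so that $u=[1,1]$. Then $\C$ contains all equalities. Dividing the rows of $B$ by its diagonal entries gives $\mat1st1$ with $st=-1$. Three copies of this around a triangle of variables give $[1,-1,-1,1]$, whose axis is $\{[1,\pm i]\}$. These points thus belong to the rescaled set $O$, which is invariant under $\mathrm{diag}(1,i)$. So $u$ belongs to it too, a contradiction.

Finally return to the original basis and let $\alpha u^{\otimes n}+\beta v^{\otimes n}\in\C$ be of equality type, with $\{u,v\}$ an opposite pair. The signatures $e_0^{\otimes2l}+\kappa^le_1^{\otimes 2l}\in\C$ let us merge any odd number of legs into one. This gives $\alpha u'+\beta v'$ or $\alpha u\otimes u'+\beta v\otimes v'$, where $\{u',v'\}$ is an opposite pair up to powers of $i$. We have shown that this signature is affine, so $\alpha^4=\beta^4$.
\end{proof}

\begin{lem}\label{NonHarmonic}
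Suppose that $\C$ has two distinct axes which are not harmonic. Then there is a basis in which every signature of $\C$ has parity, and in which $\C$ contains $[1,0,\xi^2,0,\xi^4]$ and $[1,0,\eta^2,0,\eta^4]$ with $\xi\eta\ne0$ and $\xi^4\ne\eta^4$.
\end{lem}
\begin{proof}
One of the axes is regular, and we take orthonormal coordinates on it. The other is not $\{[1,\pm i]\}$, so it is regular too. Hence $\C$ contains $\EQ_{2n}$ and $T^{\otimes2n}\EQ_{2n}$ for all $n$, where $T$ is invertible and not monomial. It also contains $(TT^\tr)^{-1}$.

We may therefore use any plane bipartite network of Boolean variables of even degree, in which each edge from $x$ on the first side to $y$ on the second has weight $T(x,y)$ or $T^{-1}(y,x)$. Let $R(x,y)=T(x,y)T^{-1}(y,x)$, which is a double edge. If $T$ has a zero entry then it has exactly one, and $R$ is a permutation matrix. Then $\sum_yT(x,y)^2R(z,y)\in\D$ has exactly one zero, contrary to lemma \ref{OneZero}.

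So $\rho=T_{01}T_{10}/(T_{00}T_{11})$ is defined and non-zero, and $R$ is proportional to $[1,-\rho,1]$. We have $\rho\ne1$ since $T$ is invertible, and $\rho\ne-1$ by hypothesis.

\emph{We claim that every $[a,0,b]\in\C$ has $a=\pm b$.} The weight $1/T(x,y)$ is an odd power of $T(x,y)$, so a 4-cycle gives
\[h(x,x',y)=\sum_{y'}\frac{T(x,y)T(x',y')}{T(x',y)T(x,y')}=
\begin{cases}2&x=x',\\1+1/\rho&y=x\ne x',\\1+\rho&y=x'\ne x.\end{cases}\]
Summing over $y$ gives $[4,s,4]\in\D$, where $s=(1+\rho)^2/\rho\notin\{0,4\}$. So $G=[4,-s,4]\in\D$, being either constant or a multiple of the inverse. Hence $\D$ contains $\sum_yh(x,x',y)R(z,y)/G(x,x')$. Up to a scalar, this function is 1 if $x=x'$, is $-2$ if $z=x\ne x'$, and is 0 otherwise.

Change basis by $H$ in the clone generated by $\D$. The function just found now has support $\{110,101,011\}$, and we have $e_0$ and $[1,0,1,0]$. Attaching $e_0$ gives $e_1^{\otimes2}$, so rule (U) gives $e_1$ and $E_2$. Negating all three legs gives a weighted $E_3$. Fixing one leg to 0 gives the ratio of the other two weights as a binary signature, so we can remove the weights and obtain $E_3$. Since $[a,b]\in\D$ has become $[a+b,a-b]$, lemma \ref{ExactOne}(ii) proves the claim.

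Choose $J=\mat01\kappa0$ to exchange the two columns of $T$ up to scalars. Let $T_l$ have entries $T(x,y)R(x,y)^l$. The operators $M_l=T_lT^{-1}$ belong to $\C$. They commute with $J$, because $R$ is unchanged by negating both its arguments. So $M_l=a_lI+b_lJ$, with first row $(a_l,b_l)$. As $-\rho$ has order at least 3, these rows take at least three directions.

Let $f\in\C$ have even arity $n$. Apply one of the $M_l$ to each leg and join all the legs to $\EQ_{n+2}$. By the claim,
\[\langle f,w_1\otimes\cdots\otimes w_n\rangle^2=\langle J^{\otimes n}f,w_1\otimes\cdots\otimes w_n\rangle^2\]
whenever each $w_j$ is one of these rows. Both sides are quadratic forms in each $w_j$, so this is a polynomial identity, and $J^{\otimes n}f=\pm f$. For odd arity, the same argument applied to $f\otimes f$ shows that $J^{\otimes n}f$ is a multiple of $f$. So all signatures have parity in an eigenbasis of $J$.

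In this basis the two axes are $\{[1,\pm\xi]\}$ and $\{[1,\pm\eta]\}$, with $\xi^4\ne\eta^4$. The first carries signatures $[1,\xi]^{\otimes2n}+c^n[1,-\xi]^{\otimes2n}\in\C$ for all $n$. Parity for $n=1$ gives $c=\pm1$, and then $n=2$ gives $[1,0,\xi^2,0,\xi^4]$. The same holds for $\eta$.
\end{proof}

\begin{lem}\label{NoAxis}
In the basis of lemma \ref{NonHarmonic}, $\{e_0,e_1\}$ is not an axis.
\end{lem}
\begin{proof}
If it is, we can rescale the basis to obtain readable coordinates. Join two of the signatures from lemma \ref{NonHarmonic} by four edges. An even assignment of weight $j$ then has value $\lambda^j$. In isotropic coordinates we can take $\lambda=\xi/\eta$, and in orthonormal coordinates either $\lambda=\xi^2$ or $\lambda=\xi\eta$. So we can arrange that $\lambda^4\ne1$. Reading the two outer edges gives
\[B=[1+\lambda^2,\;2\lambda^2,\;\lambda^2(1+\lambda^2)]\in\D,\]
which is invertible and has no zero entry.

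The clone generated by $\D$ is not hard. It has the regular axis $\{e_0,e_1\}$, and a second axis which is the image of this under $B$. It contains the three distinct points $[1,1]$, $[1,\lambda^2]$ and $[1,\lambda^4]$, which cannot all have parity in one basis. By lemma \ref{NonHarmonic}, its axes are pairwise harmonic.

Lemma \ref{Harmonic} thus applies after a diagonal rescaling. It makes $[1,1]$ affine, so the rescaling is by a power of $i$, and $B$ itself is affine. But an affine form $[1,b,\lambda^2]$ with $b\neq 0$ has $b^4=1$ and $\lambda^2=-b^2$. This gives $\lambda^4=1$, a contradiction.
\end{proof}

\section{The classification}

We next show that signatures of rank 3 occur only in class 5. Let $f\in\C$ be symmetric, of arity $n=m+2\geq 4$. In readable coordinates, join two copies of $f$ by $m$ edges, bundled into groups of sizes $k_1,\ldots,k_s$. Put $\sum_jw_jz^j=\prod_l(1+z^{k_l})$. The gadget has $3\times3$ matrix
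\begin{equation}\label{Gram}
\sum_jw_jv_jv_j^\tr\quad\text{(orthonormal)},\qquad \sum_jw_jv_jv_{m-j}^\tr\quad\text{(isotropic)},
\end{equation}
and this matrix is singular by theorem \ref{RankThree}.

\begin{lem}\label{Pencil}
Every symmetric signature in $\C$ has rank at most 2 if $\C$ contains any one of the following:
\begin{itemize}
\item[(i)] four pairwise independent binary signatures which are diagonal in a common basis;
\item[(ii)] a regular signature of matching type;
\item[(iii)] a form which is not monomial in the basis of some axis.
\end{itemize}
\end{lem}
\begin{proof}
In (i), use one of the invertible signatures to define orthonormal coordinates. Join two copies of $f$ by $m$ edges, the $l$th carrying one of the four signatures, say $[s_l,0,t_l]$. The matrix is $\sum_jw_jv_jv_j^\tr$, where $\sum_jw_jz^j=\prod_l(s_l+t_lz)$. Its determinant is a cubic form in each $(s_l,t_l)$ and vanishes for all our choices, so it vanishes identically. As $K$ is algebraically closed, every sequence $(w_j)$ arises from some product. Taking $w_j=1$ at three indices and 0 elsewhere shows that any three $v_j$ are dependent.

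In (ii), lemmas \ref{Matching} and \ref{ExactOne} give $p+1$ diagonal signatures.

In (iii) the axis is regular. In orthonormal coordinates on it the form is $B=[a,b,c]$ with $b\ne0$ and $(a,c)\ne(0,0)$. Its entrywise square is in $\D$, so $ac\ne0$ by lemma \ref{OneZero}. Joining $B$ to $\EQ_4$ gives the form $[a,0,c]$. In orthonormal coordinates for this form, $B=[1,t,1]$ with $t\ne0,\pm1$. The inverse of $B$ is $[1,-t,1]$. An odd entrywise power of this is $[1,-1/t,1]$, and the product of that with $B$ is $E_2$. The four signatures $\EQ_2$, $E_2$ and $[1,\pm t,1]$ are diagonalised by $H$.
\end{proof}

\begin{lem}\label{RankTwo}
Suppose that $\C$ contains $\EQ_2$ and a finite set $\F$ of symmetric signatures which is not tame by virtue of class 5. Then every symmetric signature in $\C$ has rank at most 2.
\end{lem}
\begin{proof}
Take any isotropic coordinates for the original form. Some $h\in\F$ has a non-zero entry at a weight greater than half its arity. Otherwise, since class 5 does not apply, some signature of arity at least 4 has its last non-zero entry in the middle, and loops reduce it to a nonsingular $[a,b,c,0,0]$.

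We make two observations. First, if $u^{\otimes l}\in\C$, then attaching $u$ to all but four legs of a symmetric $f\in\C$ cannot give a nonsingular signature. For $l$ copies of it in series, with all the unary vertices drawn on one side, would lie in $\C$. Second, a combination with non-zero coefficients of the $n$th powers of $s$ distinct points has rank 3 if $s=3$ and $n\ge4$, or if $s=4$ and $n\ge5$. For the $(n-2)$th powers are independent, so an annihilating quadratic would vanish at all $s$ points.

Now let $f\in\C$ be symmetric of rank 3, with least possible arity $n$. Then $n\ge5$ by theorem \ref{RankThree}, and none of the conditions of lemma \ref{Pencil} holds. Let $g$ be $f$ with a loop. It has rank at most 2. It is non-zero, because in isotropic coordinates a loop kills only the signatures $[a,0,\ldots,0,b]$. By lemma \ref{Pencil}(ii) and (iii), four cases remain.

\begin{description}
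\item[$g=u^{\otimes(n-2)}$ with $u$ not isotropic.] Then $f$ is a combination, with non-zero coefficients, of the $n$th powers of $u$ and the two isotropic points. Attaching $u$ kills none of the terms, contrary to the observations.

\item[$g$ is degenerate or of matching type, with an isotropic point.] In isotropic coordinates $f=[a,b,c,0,\ldots,0,d]$, and loops give some $e_0^{\otimes l}$. Add loops to $h$ until its last entry is non-zero. Take $l$ copies and attach $e_0$ to all but one leg of each. This gives $u^{\otimes l}\in\C$ for some $u=[x,1]$. If $c\ne0$, attaching $u$ reduces $f$ to a nonsingular $[a',b',c,0,0]$.

So $c=0$ and $bd\ne0$. Using $f$ in place of $h$ gives $u=e_1$. By rule (U), $\C$ contains $e_1$, $[a,b,0,0]$ and $[a,b,0]$. A loop then gives $e_0$, and so $f'=[b,0,\ldots,0,d]\in\C$, of arity $n-1$. Lemma \ref{Pencil}(iii) forces $a=0$, so $E_3\in\C$. Joining $f$ to $f'$ by $n-2$ edges gives a signature with support $\{110,101,011\}$. Join it to $E_3$ by three edges and read two of them. The result has exactly one zero, contrary to lemma \ref{OneZero}.

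\item[$g$ is of equality type, with isotropic points.] After scaling, $g=\EQ_{n-2}$ and $f=[a,1,0,\ldots,0,1,d]$ in isotropic coordinates. With bundles $(1,m-1)$, the matrix (\ref{Gram}) has determinant $-2(ad+1)$, so $ad=-1$. Bundle $n-1$ legs of $f$ and join $n-2$ of them to $g$. This gives the form $[a,1,d]$, contrary to lemma \ref{Pencil}(iii).

\item[$g$ is of equality type, with orthogonal points.] In readable orthonormal coordinates, $f=\varphi+e_0^{\otimes n}+\lambda e_1^{\otimes n}$, where $\lambda\ne0$ and $\varphi\ne0$ is a combination of the $n$th powers of $[1,\pm i]$. So $\varphi_{j+2}=-\varphi_j$.

Suppose that $n$ is even. Put $\phi=(\varphi_0,\varphi_1,\varphi_2)^\tr$ and $\psi=(\varphi_1,\varphi_2,\varphi_3)^\tr$. The bundles $(2,m-2)$, $(1,m-1)$ and $(1,1,m-2)$ give the matrices
\[v_0v_0^\tr+v_mv_m^\tr+s\phi\phi^\tr+t\psi\psi^\tr,\qquad (s,t)=(2,0),\ (0,2),\ (2,4).\]
The four vectors span $K^3$ and the first two matrices are singular, so $v_0$ and $v_m$ are dependent. Comparing the sums of their first and last coordinates gives $v_m=\lambda v_0$. The third matrix is singular, so $\lambda^2=-1$. Loops on $g$ give $[1,0,\lambda]$, whose four powers contradict lemma \ref{Pencil}(i).

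Suppose that $n$ is odd. Loops on $g$ give $[1,\lambda]$, and $\EQ_4$ then gives $[1,\lambda^3]$. Attaching a suitable one of these to $f$ leaves at least three terms, so $n=5$ by minimality. By lemma \ref{Axis}(iii) we may rescale so that $\C$ contains all equalities, and we now use the new $\EQ_2$ as our form.

Let $\sum_{j=0}^3c_jv_j=0$ be the unique relation among the $v_j$. By the Cauchy--Binet formula, $\sum W_{jl}v_jv_l^\tr$ is singular exactly when $c^\tr\mathrm{adj}(W)c=0$. The bundles $(1,2)$ give $W=I$. We can also identify one leg of each copy of $f$ with two legs of the other, which gives the permutation matrix exchanging 1 and 2. Thus
\[c_0^2+c_1^2+c_2^2+c_3^2=0=c_0^2+2c_1c_2+c_3^2.\]
Attaching $[1,1]$ to $f$ gives a signature $f'$ of rank at most 2, so $1+z$ divides $\sum_jc_jz^j$. Together these equations give $c=(1,\epsilon,\epsilon,1)$ with $\epsilon^2=-1$.

So $f'$ satisfies the recurrence with polynomial $z^2+(\epsilon-1)z+1$. It is not degenerate, since $f$ has rank 3. The roots are $r$ and $1/r$, with $r^2\ne-1$. If they coincide, $f'$ is regular of matching type. If not, $\{[1,r],[1,1/r]\}$ is an axis whose points are neither isotropic nor orthogonal. Either way lemma \ref{Pencil} gives a contradiction.\qedhere
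\end{description}
\end{proof}

\begin{lem}\label{Isotropic}
Suppose that $\C$ contains $\F\cup\{\EQ_2\}$, that its symmetric signatures have rank at most 2, and that it has a signature of matching type but no regular one. Then $\F$ is planar tame by virtue of class 4, 6 or 7.
\end{lem}
\begin{proof}
By lemma \ref{Matching} there is no regular axis. Take isotropic coordinates for the original form in which $\C$ contains $g=[a,1,0,\ldots,0]$, of arity $n\ge3$. The only possible axis is $\{e_0,e_1\}$, and every signature of matching type has point $e_0$ or $e_1$. Call it \emph{reversed} in the second case. If there is no axis and no reversed signature, we are in class 4.

Otherwise $\C$ contains a tensor power of $e_1$. It comes from a loop on a reversed signature, or from attaching $e_0^{\otimes(n-2)}$, which is $g$ with a loop, to $n-2$ signatures of equality type. Rule (U) gives $e_1$ and $[a,1,0,0]$, and a loop gives $e_0$. So we can fix any argument to either value.

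Every degenerate $u^{\otimes l}\in\C$ is a multiple of a power of $e_0$ or $e_1$. For if $u$ had no zero entry, we could attach it to a signature of equality type, or to a reversed signature cut down to arity 3. Rule (U) would then give a form with non-zero last entry, making $g$ regular. In particular no symmetric signature in $\C$ has two consecutive non-zero entries. So, up to scalars, $\F$ consists of signatures $E_n$, their reversals, powers of $e_0$ and $e_1$, and signatures $[a,0,\ldots,0,b]$ with $ab\ne0$.

If none of the last kind occurs, we are in class 6. Otherwise let $d$ be the greatest common divisor of their arities. Joining one of them completely to a larger one subtracts the arities, so $\C$ contains such a signature $q$ of arity $d$. We have already excluded $d=1$, and $d=2$ would make $g$ regular. So the coordinates are readable. There is no reversed signature, since joining $E_3$ to its reversal by three edges and reading two would contradict lemma \ref{OneZero}. If $d\ge5$ we are therefore in class 7.

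If $d=3$, put $q$ at each vertex of a cube and $E_4$ in each face, joined to the corners of the face. (Two copies of $E_3$ joined by an edge give $E_4$.) If $d=4$, do the same with an octahedron and $E_3$. An assignment of non-zero weight selects exactly one corner of each face, so it selects an antipodal pair of vertices. All such pairs have the same weight. Reading two adjacent vertices gives $[2,1,0]$ for the cube and $[1,1,0]$ for the octahedron, contrary to lemma \ref{OneZero}.
\end{proof}

\begin{thm}\label{Main}
Let $\F$ be a finite set of symmetric signatures.
\begin{itemize}
\item[(i)] Suppose the values lie in a finite field of odd characteristic $p$. Then $\PlHol(\F)$ is in FP if $\F$ is planar tame, and is \#$_p$P-hard otherwise. Likewise $\Hol(\F)$ is in FP if $\F$ is tame, and is \#$_p$P-hard otherwise.
\item[(ii)] Suppose the values are integers and $k$ is odd. Then $\PlHol_k(\F)$ is in FP if $\F$ is planar tame modulo every prime factor of $k$. It is \#$_p$P-hard for each prime factor $p$ modulo which $\F$ is not planar tame. The same holds for $\Hol_k(\F)$ with ``tame'' in place of ``planar tame''.
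\end{itemize}
\end{thm}
\begin{proof}
The algorithms come from lemma \ref{Algorithms} and the Chinese remainder theorem, and hardness in (ii) follows from (i). By lemma \ref{Reduction}, for the planar problem it suffices to show that $\F$ is planar tame whenever $\F\cup\{\EQ_2\}$ lies in a clone $\C$ which is not hard. By lemma \ref{RankTwo} we may assume that all symmetric signatures of $\C$ have rank at most 2.

A symmetric signature with parity and rank at most 2 lies in class 6, unless it has axis $\{e_0,e_1\}$. This is immediate for degenerate and binary signatures. In the other cases the point or axis is invariant under $\mathrm{diag}(1,-1)$. So, up to a scalar, the signature is $E_n$, its reversal, or $[1,x]^{\otimes n}\pm[1,-x]^{\otimes n}$. There are now three cases.

\begin{description}
\item[$\C$ has a regular signature of matching type.] By lemmas \ref{Matching} and \ref{ExactOne}, there are coordinates in which we can fix arguments freely, and in which successive non-zero entries of every symmetric signature in $\C$ are exactly two places apart. So we are in class 6.

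\item[$\C$ has only irregular signatures of matching type.] This is lemma \ref{Isotropic}.

\item[$\C$ has no signature of matching type.] With no axis we are in class 1. With one axis, every invertible operator is monomial in its basis. So is every form, by lemma \ref{Axis}(i), and we are in class 2. With several axes, all pairwise harmonic, lemma \ref{Harmonic} gives class 3. Otherwise lemmas \ref{NonHarmonic} and \ref{NoAxis} give class 6.
\end{description}

For general grids, add to $\F$ the signature of two crossing edges, and suppose that the clone $\C$ so generated is not hard. Legs may now be permuted, both in $\C$ and in the clone generated by $\D$. We rule out the branches above which led to classes 6 and 7.

In the first case, and in the case of two axes which are not harmonic, one of these clones contains $E_3$ in orthonormal coordinates (see the proof of lemma \ref{NonHarmonic}). A 4-cycle of copies of $E_3$, with opposite legs paired, has $3\times3$ matrix $\mathrm{diag}(2,1,1)$. This contradicts theorem \ref{RankThree}.

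In lemma \ref{Isotropic}, outside class 4, $\C$ has a reversed signature or an axis. If it has a reversed signature, use the same 4-cycle with alternate vertices reversed. If it has a signature of equality type of arity $d$, join three copies of it to $d$ copies of $E_3$ in the pattern of $K_{3,d}$. Reading two of the three copies contradicts lemma \ref{OneZero}.
\end{proof}

\begin{cor}
For a finite set $\F$ of symmetric integer signatures, either $\PlHol(\F)$ can be solved exactly in polynomial time, or $\PlHol_p(\F)$ is \#$_p$P-hard for all but finitely many primes $p$.
\end{cor}
\begin{proof}
Planar tameness says that one of finitely many systems of integer polynomial equations has a solution. If this holds in infinitely many characteristics then, by the Nullstellensatz, it holds over a number field. The exact algorithms in the proof of lemma \ref{Algorithms} then apply.
\end{proof}

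We finish with the problem with which we began.

\begin{cor}
Consider planar monotone formulae in which each clause has exactly three variables and each variable lies in exactly two clauses. Counting their satisfying assignments modulo $k$ is in FP if $k=3^a7^b$. It is \#$_p$P-hard if $k$ has a prime factor $p\notin\{3,7\}$, including $p=2$.
\end{cor}
\begin{proof}
The case $p=2$ is in \cite{Val06}. The problem is $\PlHol_k([0,1,1,1])$ on grids without loops. Two vertices joined by a double edge give $\mat3334$, so for $p\ne3$ any edge can be replaced by a path of such pairs. Hence forbidding loops does not affect hardness.

The signature is $u^{\otimes3}+v^{\otimes3}$ with $u=[1,1]$ and $v=[-1,0]$. In this basis it is $\EQ_3$, and the edges carry $[2,-1,1]$. For odd $p$ the points $u$ and $v$ are neither isotropic nor orthogonal, so only classes 3 and 6 can apply. Class 3 applies exactly when $[2,-1,1]$ is affine, after rescaling $u$ and $v$ compatibly with $\EQ_3$ being affine. This forces $2=-1$, and it does hold for $p=3$.

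Class 6 applies exactly when some involution exchanges the points $u$ and $v$ and preserves the signature and the form up to sign. Such an involution sends $u$ to $\omega v$ with $\omega^6=1$. It fixes $\langle u,v\rangle\neq0$, so the condition on the form is $\omega^2=2$. A suitable $\omega$ exists exactly when $2^3=1$, that is, when $p=7$. Theorem \ref{Main} now gives the result.
\end{proof}

\end{document}
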